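# $\mathcal M$-decomposability and elliptical densities under separate projections

Claude

*Autonomous unpublished manuscript*

**Abstract** Chia and Nakano proved that the standard deviation of a symmetric unimodal density is at most the sum of the standard deviations of its two mixture components. We determine how far this inequality survives in $d$ dimensions when each component is measured in the $k$-dimensional projection where it is most concentrated relative to the mixture. Let $r=\min(k,d-k)$. For every elliptical unimodal density with finite second moments, the inequality holds if $r\le 2$ and fails if $r\ge3$. In the latter case we find the best constant, which depends on $r$ alone. For the same densities and any finite number of components, the inequality holds when $k=1$ or $k\ge d-2$. For the remaining $k$, we determine the best constant over this class to within a factor of two.

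**Keywords** $\mathcal M$-decomposability · Elliptical densities · Generalized variance · Sharp inequality · Plank problem

## 1 Introduction

Elliptical unimodal densities are a standard model for a single cluster, so it is useful to know how concentrated their mixture components can be. Chia and Nakano (2009) showed that $\sigma_f\le\sigma_g+\sigma_h$ whenever a symmetric unimodal density $f$ on the line, with finite variance, is a mixture of $g$ and $h$. In a sequel (Chia and Nakano 2008, Theorem 2.3), they extended this to elliptical unimodal densities and any number of components. There the standard deviation is replaced by the *pseudo-volume*, the square root of the covariance determinant.

Both results measure all components in the same coordinates. In several dimensions, however, one component may be thin in some directions and the other in quite different ones. We therefore let each component choose its own $k$-dimensional projection. This resembles the passage from parallel planks to arbitrary planks in the covering theorem of Bang (1951).

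In Sect. 2, we define the resulting notion of $\mathcal M_k$-decomposability and give examples. One of them shows that symmetric unimodality in the sense of Anderson (1955) yields no positive lower bound when $d\ge2$. In Sect. 3, we relate the problem to coverings by cylinders. Known covering arguments then prove the inequality for elliptical unimodal densities when $k=1$ or $k\ge d-2$.

Section 4 contains our main result, the exact constant for two components, for all $k$ and $d$ and for each elliptical unimodal density. It equals one precisely when $\min(k,d-k)\le2$. Section 5 estimates the constant when the number of components is unrestricted, and Sect. 6 concludes.

## 2 $\mathcal M_k$-decomposability

All densities are on $\mathbb R^d$ and have finite second moments. We write $\Sigma_f$ for the covariance matrix of $f$, $|\cdot|$ for the determinant, $\|\cdot\|$ for the Euclidean norm and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$.

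A density is *elliptical* if $f(x)=p\{(x-\mu)^T\Sigma^{-1}(x-\mu)\}$ with $\Sigma$ positive definite. It is *elliptical unimodal* if $p$ is also non-increasing. Densities $g_1,\dots,g_m$ form a *decomposition* of $f$ if $f=\sum\alpha_ig_i$ with all $\alpha_i>0$. For $m=2$ we speak of a *decomposition pair*.

**Definition 1** ($\mathcal M_k$-decomposability) For $1\le k\le d$, let
$$
v_k(g\mid f)=\min_A\left(\frac{|A\Sigma_gA^T|}{|A\Sigma_fA^T|}\right)^{1/2},\qquad
M_k(f)=\inf_{\{g,h\}}\{v_k(g\mid f)+v_k(h\mid f)\},
$$
where $A$ ranges over the $k\times d$ matrices of rank $k$, and $\{g,h\}$ over the decomposition pairs of $f$. We call $f$ $\mathcal M_k$-decomposable if $M_k(f)<1$, and $\mathcal M_k$-undecomposable otherwise.

For $k=d=1$, this is the definition of Chia and Nakano (2009). By eigenvalue interlacing, $v_k(g\mid f)^2$ is the product of the $k$ smallest eigenvalues of $\Sigma_f^{-1}\Sigma_g$. It is invariant under affine changes of coordinates. We always have
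$$
M_k(f)\le1. \tag{1}
$$
Indeed, if $h$ is $f$ conditioned on a ball shrinking to a point of its support, then $\Sigma_h\to0$ and $\Sigma_g\to\Sigma_f$.

**Example 1** (Two crossing Gaussians) Let $g$ and $h$ be centred Gaussians in the plane with covariances $\mathrm{diag}(1/5,9/5)$ and $\mathrm{diag}(9/5,1/5)$. Let $f=(g+h)/2$, so that $\Sigma_f=I$. Every one-dimensional marginal of $f$ is symmetric unimodal, and the pseudo-volumes of $g$ and $h$ add up to $6/5$. This pair therefore violates neither of the earlier inequalities. Yet $v_1(g\mid f)+v_1(h\mid f)=2/\sqrt5$, so $f$ is $\mathcal M_1$-decomposable.

For $r\ge2$, let $B$ have the $\mathrm{Beta}(r/2,r/2)$ distribution, and define
$$
\theta_r=2E\min(B,1-B)=1-\frac{\Gamma\{(r+1)/2\}}{\sqrt\pi\,\Gamma(r/2+1)},\qquad c_r=2\theta_r^{r/2}. \tag{2}
$$
The closed form follows from $\theta_r=1-E|2B-1|$, since $2B-1$ has density proportional to $(1-s^2)^{r/2-1}$ on $(-1,1)$. In particular,
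$$
c_2=1,\qquad c_3=2\left(1-\frac4{3\pi}\right)^{3/2}=0.873\ldots,\qquad c_4=\frac{25}{32}.
$$

**Example 2** (Splitting by two blocks of coordinates) Let $f$ be any elliptical density, standardized to mean $0$ and covariance $I$. Suppose that $r=\min(k,d-k)\ge2$. Write a point as $(x,y,\xi)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^{d-2r}$ and set
$$
g=2f\,\mathbf 1_{\{\|x\|<\|y\|\}},\qquad h=2f\,\mathbf 1_{\{\|x\|\ge\|y\|\}}.
$$
Under $f$, the ratio $\|x\|^2/(\|x\|^2+\|y\|^2)$ is distributed as $B$ and is independent of $(\|x\|^2+\|y\|^2,\xi)$. Moreover, $g$ is invariant under separate orthogonal transformations of the three blocks. Hence
$$
\Sigma_g=\mathrm{diag}\{\theta_rI_r,\ (2-\theta_r)I_r,\ I_{d-2r}\}.
$$
As $0\le k-r\le d-2r$, we obtain $v_k(g\mid f)=\theta_r^{r/2}$. The same holds for $h$, so $M_k(f)\le c_r$.

The failure at $r=3$ has a geometric antecedent. Kadets (2004) showed that a natural extension of the plank theorems to cylinders fails in Hilbert space for three-dimensional bases.

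The next example explains why we work with elliptical densities.

**Example 3** (A cube with a thin layer) Let $d\ge2$ and $0<\epsilon,\delta<1$, and put
$$
C=[-1,1]^d,\quad S=[-1,1]^{d-1}\times[-\epsilon,\epsilon],\quad S'=[-\delta,\delta]^{d-1}\times[-\epsilon,\epsilon].
$$
With $\mathcal U$ denoting a uniform density, let $f=(1-\epsilon)\,\mathcal U_S+\epsilon\,\mathcal U_C$. Its level sets are symmetric and convex, so $f$ is symmetric unimodal in Anderson's sense. Consider the decomposition pair
$$
g\propto(1-\epsilon)\delta^{d-1}\mathcal U_{S'}+\epsilon\,\mathcal U_C,\qquad h=\mathcal U_{S\setminus S'}.
$$
All three covariance matrices are diagonal. As $\epsilon\to0$, the last entry of $\Sigma_f^{-1}\Sigma_h$ tends to zero and the others stay bounded, while
$$
\Sigma_f^{-1}\Sigma_g\to\mathrm{diag}(\delta^2,\dots,\delta^2,\delta^{1-d}).
$$
Thus $v_k(g\mid f)+v_k(h\mid f)$ tends to $\delta^k$ if $k<d$, and to $\delta^{(d-1)/2}$ if $k=d$. For every $k$, the infimum of $M_k$ over Anderson's class is therefore zero.

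## 3 Projections of spherical densities

We begin with the cases in which the inequality follows from a covering argument.

**Theorem 1** *Let $f$ be elliptical unimodal, and let $k=1$ or $k\ge d-2$. Then every decomposition $g_1,\dots,g_m$ of $f$ satisfies*
$$
\sum_{i=1}^m v_k(g_i\mid f)\ge1.
$$

For $k=1$, this says that $\sum_i\sigma_{g_i}(u_i)/\sigma_f(u_i)\ge1$ for arbitrary directions $u_1,\dots,u_m$, where $\sigma(u)$ is the standard deviation in direction $u$.

The proof rests on two lemmas, which are used again in Sect. 4. A *projection* is a matrix with orthonormal rows. A *quadratic* on $\mathbb R^k$ is a function $q(u)=(u-b)^T\Lambda^{-1}(u-b)$ with $\Lambda$ positive definite. Its *size* is $|\Lambda|^{1/2}$, so that
$$
\mathrm{vol}\{q<t\}=\omega_k\,\mathrm{size}(q)\,t^{k/2}\qquad(t>0). \tag{3}
$$

**Lemma 1** (Reduction to quadratics) *Let $X$ have density $f$ with $\Sigma_f=I$, and let $g_1,\dots,g_m$ be a decomposition of $f$. There are $k\times d$ projections $P_i$ and quadratics $q_i$ of size $v_k(g_i\mid f)$ such that*
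$$
W=\min_iq_i(P_iX)\quad\text{satisfies}\quad EW\le k.
$$

*Proof* Let the rows of $P_i$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $\Sigma_{g_i}$. Define $q_i$ by taking $b$ and $\Lambda$ to be the mean and covariance of the image of $g_i$ under $P_i$. Then $q_i$ has the stated size, and
$$
EW\le\sum_i\alpha_i\int q_i(P_ix)\,g_i(x)\,dx=\sum_i\alpha_ik=k. \qquad\square
$$

If $X$ also has mean zero and $P$ is any $k\times d$ projection, then $E\|PX\|^2=k$. Integrating tail probabilities gives, for any random variable $T\ge0$ and any $a>0$,
$$
\Pr(T<t)\le\Pr(\|PX\|^2<a^{2/k}t)\ \text{ for all }t>0
\quad\Longrightarrow\quad ET\ge ka^{-2/k}. \tag{4}
$$

A random vector is *spherical* if its law is orthogonally invariant. Given its length $R$, it is uniform on a sphere. If $Y$ is uniform on the sphere of radius $R$ in $\mathbb R^n$ and $P$ is a $j\times n$ projection with $j\le n-2$, then $PY$ has the classical density
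$$
\frac{K_{n,j}}{\omega_jR^j}\left(1-\frac{\|u\|^2}{R^2}\right)^{(n-j-2)/2}\mathbf 1_{\{\|u\|<R\}},\qquad
K_{n,j}=\frac{\Gamma(n/2)}{\Gamma(j/2+1)\,\Gamma\{(n-j)/2\}}. \tag{5}
$$
This density is non-increasing in $\|u\|$. For $n=j+2$ it is uniform on a ball, which is Archimedes' theorem when $j=1$.

**Lemma 2** (Unions of cylinders) *Let $Y$ be spherical in $\mathbb R^n$ with $\Pr(Y=0)=0$, and write $Y=(Y',Y'')$ with $Y'\in\mathbb R^j$. Let $P_i$ be $j\times n$ projections and $C_i\subset\mathbb R^j$ Borel sets of finite volume $a_i$. Denote by $D(a)$ the centred open ball of volume $a$ in $\mathbb R^j$.*

*(a) If $n=j+2$, then*
$$
\Pr(P_iY\in C_i\text{ for some }i\le m)\le\Pr\{Y'\in D(a_1+\dots+a_m)\}.
$$

*(b) If $n=4$ and $j=2$, then*
$$
\Pr(P_1Y\in C_1\text{ or }P_2Y\in C_2)\le\Pr\{Y'\in D(a_1)\text{ or }Y''\in D(a_2)\}.
$$

*(c) If $n=2j\ge4$ and $\bar a=(a_1+a_2)/2$, then*
$$
\Pr(Y'\in C_1\text{ or }Y''\in C_2)\le\Pr\{Y'\in D(\bar a)\text{ or }Y''\in D(\bar a)\}.
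$$

*Proof* Condition on $\|Y\|=R$ and put $F(a)=\Pr\{Y'\in D(a)\}$. Since the density in Eq. (5) is non-increasing, $F$ is concave and $\Pr(PY\in C)\le F(\mathrm{vol}\,C)$ for every projection $P$ and Borel set $C$. Each left side is therefore at most $\min\{1,\sum_iF(a_i)\}$.

In (a), we have $F(a)=\min\{1,a/(\omega_jR^j)\}$, so this bound equals $F(\sum_ia_i)$.

Now let $n=2j$. Because $\|Y'\|^2+\|Y''\|^2=R^2$, the events $\|Y'\|<s_1$ and $\|Y''\|<s_2$ are disjoint if $s_1^2+s_2^2\le R^2$, and cover the sphere otherwise. Consequently, for all $a,a'\ge0$,
$$
\Pr\{Y'\in D(a)\text{ or }Y''\in D(a')\}=\min\{1,F(a)+F(a')\}.
$$
This proves (b). Together with $F(a_1)+F(a_2)\le2F(\bar a)$, it proves (c). $\square$

The argument for (a) goes back to Moese (1932). Bezdek (2013) applied it to concentric spheres in $\mathbb R^3$. Bezdek and Litvak (2009) and Akopyan et al. (2019) used it for cylinders with bases of dimension $d-1$ and $d-2$, respectively.

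*Proof of Theorem 1* Standardize $f$, apply Lemma 1 and put $V=\sum_iv_k(g_i\mid f)$. It suffices to prove
$$
\Pr(W<t)\le\Pr(\|P_1X\|^2<V^{2/k}t)\qquad(t>0), \tag{6}
$$
since Eq. (4) then gives $k\ge EW\ge kV^{-2/k}$. Being spherical and unimodal, $f$ is a mixture of uniform densities on centred balls.

Suppose that $k\ge d-2$. By Eq. (5), $X$ can be realized as the first $d$ coordinates of a spherical vector in $\mathbb R^{d+2}$. Let $Y$ consist of the first $k+2$ coordinates of that vector. Each $P_iX$ is a projection of $Y$, so Lemma 2(a) and Eq. (3) give Eq. (6).

Suppose that $k=1$. The sets $\{x:q_i(P_ix)<t\}$ are planks, that is, regions between parallel hyperplanes, of total width $2V\sqrt t$. Bakaev and Polyanskii (2026, Theorem 10) proved that finitely many planks of total width $w<2$ cover no more volume of the unit ball than a single centred plank of width $w$. For $w\ge2$ the same statement is trivial. Applying it, after scaling, to each ball in the mixture gives Eq. (6). $\square$

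## 4 The best constant for elliptical densities

We now show that the decomposition in Example 2 is optimal, whatever the radial profile of $f$.

**Theorem 2** (Sharp inequality on elliptical densities) *Let $f$ be an elliptical density on $\mathbb R^d$ with finite second moments, let $1\le k\le d$, and put $r=\min(k,d-k)$. If $k\ge d-1$, assume also that $f$ is unimodal. Then*
$$
M_k(f)=\begin{cases}1,&r\le2,\\[4pt]
c_r=2\left(1-\dfrac{\Gamma\{(r+1)/2\}}{\sqrt\pi\,\Gamma(r/2+1)}\right)^{r/2}<1,&r\ge3.\end{cases}
$$
*For $r\ge2$, the infimum is attained by the pair in Example 2.*

The constant enters through a comparison of two one-dimensional laws. Its proof uses the sign-change criterion of Karlin and Novikoff (1963).

**Lemma 3** (Folded beta variables) *Let $r\ge2$, and let $B$, $\theta_r$ and $c_r$ be as in Eq. (2). Every continuous concave function $\psi$ on $[0,1]$ satisfies*
$$
E\psi\{\min(B,1-B)\}\ge E\psi(\theta_rB).
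$$
*Moreover, $c_r<1$ for $r\ge3$.*

*Proof* For $r=2$, both variables are uniform on $[0,1/2]$. Let $r\ge3$ and write $\theta=\theta_r$. The density of $|2B-1|$ is strictly decreasing on $(0,1)$, so $1/2<\theta<1$.

Let $\Delta$ be the density of $\min(B,1-B)$ minus that of $\theta B$. Both variables have mean $\theta/2$, so $\int\ell\Delta=0$ for every affine function $\ell$. We have $\Delta<0$ on $(1/2,\theta)$ and $\Delta=0$ beyond $\theta$. On $(0,1/2)$, the ratio of the two densities is
$$
c_r\left(\frac{1-s}{1-s/\theta}\right)^{r/2-1},
$$
which increases strictly from the value $c_r$.

If $c_r\ge1$, then $\Delta>0$ on $(0,1/2)$ and $\int(s-1/2)\Delta(s)\,ds<0$, a contradiction. Hence $c_r<1$. Since $\int\Delta=0$, there is $s_0\in(0,1/2)$ such that $\Delta>0$ on $(s_0,1/2)$ and $\Delta\le0$ almost everywhere else.

Let $\ell$ be the affine function agreeing with $\psi$ at $s_0$ and $1/2$. Concavity gives $(\psi-\ell)\Delta\ge0$ almost everywhere. Therefore $\int\psi\Delta\ge0$. $\square$

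*Proof of Theorem 2* Standardize $f$, so that $X$ is spherical with covariance $I$. Fix a decomposition pair $\{g,h\}$, put $V=v_k(g\mid f)+v_k(h\mid f)$, and take $P_i$, $q_i$ and $W$ from Lemma 1.

First let $r\le1$. If $k\ge d-1$, Theorem 1 gives $V\ge1$. Otherwise $k=1$ and $d\ge3$, and the rows $P_1,P_2$ lie in a three-dimensional subspace. Lemma 2(a), applied to the projection of $X$ on that subspace, gives Eq. (6), and again $V\ge1$. By Eq. (1), $M_k(f)=1$.

From now on, let $r\ge2$. We shall prove
$$
EW\ge k\,(c_r/V)^{2/k}. \tag{7}
$$
As $EW\le k$, this gives $V\ge c_r$. The theorem then follows from Example 2, Lemma 3 and $c_2=1$.

*Step 1: Choice of coordinates.* Multiplying $P_i$ on the left by an orthogonal matrix, and rotating $q_i$ accordingly, changes neither $W$ nor the sizes. By the singular value decomposition of $P_1P_2^T$, we may assume that the rows $e_j$ of $P_1$ and $e_j'$ of $P_2$ satisfy
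$$
e_j\cdot e_l'=\delta_{jl}\cos\phi_j,\qquad 0\le\phi_j\le\pi/2.
$$
The two row spaces intersect in dimension at least $\max(0,2k-d)=k-r$. We may thus order the rows so that $e_j'=e_j$ for $j>r$.

The vectors $e_j'-e_j\cos\phi_j$, $j\le r$, have lengths $\sin\phi_j$. They are orthogonal to one another and to every $e_l$. Since $r\le d-k$, there are orthonormal coordinates
$$
X=(x,y,z,w)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^{k-r}\times\mathbb R^{d-k-r}
$$
in which
$$
W=\min\{q_1(x,z),\,q_2(x^\phi,z)\},\qquad x^\phi_j=x_j\cos\phi_j+y_j\sin\phi_j. \tag{8}
$$
Blocks of dimension zero are omitted. Given any subset of the coordinates of $X$, the remaining ones have a spherical conditional density.

*Step 2: Making the angles right angles, two at a time.* Fix $j<l\le r$. Split the argument $u\in\mathbb R^k$ of $q_i$ into $u'=(u_j,u_l)$ and the remaining coordinates $u''$. Completing the square gives
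$$
q_i(u)=\{u'-b_i(u'')\}^TH_i\{u'-b_i(u'')\}+\chi_i(u'').
$$
Here $H_i$ is a positive definite $2\times2$ matrix, $b_i$ is affine, and $\chi_i$ is a quadratic, or zero if $k=2$. Define the quadratic
$$
q_i^*(u)=|H_i|^{1/2}\|u'\|^2+\chi_i(u'').
$$
For each $u''$ and $t$, the section $\{u':q_i^*<t\}$ is the centred disc with the same area as $\{u':q_i<t\}$. By Eq. (3), $q_i^*$ and $q_i$ have the same size.

Let $W^*$ be obtained from Eq. (8) by replacing each $q_i$ with $q_i^*$, and both $\phi_j$ and $\phi_l$ with $\pi/2$. Condition on all coordinates of $X$ except $Y=(x_j,x_l,y_j,y_l)$. This fixes the argument $u''$ of each quadratic. The two arguments $u'$ are $(x_j,x_l)$ and $(x_j^\phi,x_l^\phi)$, which are projections of the spherical vector $Y\in\mathbb R^4$. Lemma 2(b) therefore gives
$$
\Pr(W<t)\le\Pr(W^*<t)\qquad(t>0),
$$
and hence $EW\ge EW^*$.

Apply this operation successively to the pairs $(1,2),(2,3),\dots,(r-1,r)$. We obtain quadratics, again denoted by $q_1,q_2$, whose sizes still add up to $V$ and for which
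$$
EW\ge E\min\{q_1(x,z),q_2(y,z)\}. \tag{9}
$$

*Step 3: Equalizing the two quadratics.* Complete the square once more, now in the first $r$ arguments. This shows that
$$
\mathrm{vol}\{u\in\mathbb R^r:q_i(u,z)<t\}=\omega_r\kappa_i\,\{t-\nu_i(z)\}_+^{r/2},
$$
where $\kappa_i>0$ is a constant and $\nu_i(z)=\min_uq_i(u,z)\ge0$. Put
$$
\rho(t,z)=\left[\frac{\kappa_1}2\{t-\nu_1(z)\}_+^{r/2}+\frac{\kappa_2}2\{t-\nu_2(z)\}_+^{r/2}\right]^{2/r}.
$$
A ball of squared radius $\rho(t,z)$ has the average volume of the two sections. By Eq. (3),
$$
\int\omega_r\,\rho(t,z)^{r/2}\,dz=\tfrac12\,\omega_kV\,t^{k/2}. \tag{10}
$$

Since $r/2\ge1$, the function $\rho(\cdot,z)$ is a weighted $\ell_{r/2}$ norm of two non-negative convex functions, and so is convex. It vanishes up to $\min\{\nu_1(z),\nu_2(z)\}$ and then increases strictly to infinity. Let $\tau(\cdot,z)$ be the inverse of this increasing part. Then $\tau(\cdot,z)$ is non-negative, continuous and concave on $[0,\infty)$, and
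$$
\tau(s,z)<t\iff s<\rho(t,z). \tag{11}
$$
Conditioning on $(z,w)$ and applying Lemma 2(c) to $(x,y)$ gives
$$
\Pr[\min\{q_1(x,z),q_2(y,z)\}<t]\le\Pr\{\min(\|x\|^2,\|y\|^2)<\rho(t,z)\}.
$$
With Eqs. (9) and (11), this yields
$$
EW\ge E\,\tau\{\min(\|x\|^2,\|y\|^2),z\}. \tag{12}
$$

*Step 4: Reduction to one projection.* Condition on $z$ and on $R^2=\|x\|^2+\|y\|^2$. Then $\|x\|^2/R^2$ is distributed as $B$. Applying Lemma 3 with $\psi(s)=\tau(R^2s,z)$ to Eq. (12), we obtain
$$
EW\ge ET,\qquad T=\tau(\theta_r\|x\|^2,z).
$$
The variable $T$ depends only on $(x,z)\in\mathbb R^k$. By Eqs. (10) and (11), the subset of $\mathbb R^k$ on which $T<t$ has volume
$$
\int\omega_r\{\rho(t,z)/\theta_r\}^{r/2}\,dz=\omega_k\,(V/c_r)\,t^{k/2}.
$$
As $k\le d-2$, Eq. (5) shows that $(x,z)$ has a radially non-increasing density. Among sets of a given volume, the centred ball therefore has the largest probability. Thus
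$$
\Pr(T<t)\le\Pr\{\|(x,z)\|^2<(V/c_r)^{2/k}t\}.
$$
Equation (4) now gives Eq. (7). $\square$

**Remark 1** For given $k$ and $d$, either all elliptical unimodal densities are $\mathcal M_k$-undecomposable or none is. The first failure occurs at $k=3$, $d=6$. Stirling's formula gives
$$
c_r\sim2\exp\left(-\sqrt{\frac r{2\pi}}-\frac1{2\pi}\right)\qquad(r\to\infty).
$$

## 5 Mixtures of many components

With more components, the sum can be much smaller than $c_r$. For $2\le k\le d-2$, put
$$
L_{k,d}=\left(\frac d{k+2}\right)^{k/2}\frac{\Gamma(k/2+1)\,\Gamma\{(d-k)/2\}}{\Gamma(d/2)}.
$$

**Theorem 3** *Let $2\le k\le d-2$. Let $N_{k,d}$ be the infimum of $\sum_iv_k(g_i\mid f)$ over all elliptical unimodal densities $f$ on $\mathbb R^d$ and all their finite decompositions. Then*
$$
L_{k,d}\le N_{k,d}\le\Gamma(2+2/k)^{k/2}L_{k,d}\le2L_{k,d}.
$$

*Proof* Write $K=K_{d,k}$, so that $L_{k,d}=\{d/(k+2)\}^{k/2}/K$.

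For the lower bound, we use a union bound, as in the fractional covering estimates of Akopyan et al. (2019). Standardize $f$, take $W$ from Lemma 1 and put $V=\sum_iv_k(g_i\mid f)$. Given $\|X\|=R$, Eqs. (3) and (5) bound the probability of $W<t$ by $KVt^{k/2}/R^k$. Since $ER^2=d$,
$$
k\ge EW\ge E\int_0^\infty\left(1-\frac{KVt^{k/2}}{R^k}\right)_+dt=\frac{kd}{k+2}(KV)^{-2/k}.
$$
This says that $V\ge L_{k,d}$.

For the upper bound, let $\varphi_s$ be the density of $\mathcal N(0,sI)$. Given $k\times d$ projections $P_1,\dots,P_m$, partition $\mathbb R^d$ into Borel sets $C_i$ on which $\|P_ix\|=\min_l\|P_lx\|$. Discard those of volume zero, and put
$$
\gamma_i=\frac1k\int_{C_i}\|P_ix\|^2\varphi_1(x)\,dx,\qquad\gamma=\sum_i\gamma_i.
$$
For $0<\eta<1$, the density $f=\eta\varphi_1+(1-\eta)\varphi_{\eta^2}$ is elliptical unimodal, with $\Sigma_f\ge\eta I$. Decompose it by
$$
\alpha_ig_i=\eta\,\varphi_1\mathbf 1_{C_i}+(1-\eta)\frac{\gamma_i}\gamma\,\varphi_{\eta^2}.
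$$
Then $\alpha_i\ge(1-\eta)\gamma_i/\gamma$. The arithmetic–geometric mean inequality gives
$$
v_k(g_i\mid f)^{2/k}\le\frac1{k\eta}\int\|P_ix\|^2g_i(x)\,dx\le\frac{\gamma+\eta}{1-\eta}.
$$
Letting $\eta\to0$ shows that $N_{k,d}\le m\gamma^{k/2}$.

Now choose the $P_i$ independently and uniformly at random. Then $E\gamma=(d/k)E\min_iB_i$, where the $B_i$ are independent $\mathrm{Beta}\{k/2,(d-k)/2\}$ variables. By Eq. (5), $\Pr(B_1<s)\sim Ks^{k/2}$ as $s\to0$. The monotonicity of that density also gives $\Pr(B_1<s)\ge s^{k/2}$ on $[0,1]$. Dominated convergence, with dominating function $\exp(-s^{k/2})$, yields
$$
m^{2/k}E\min_iB_i=\int_0^\infty\Pr(B_1\ge sm^{-2/k})^m\,ds\longrightarrow\Gamma(1+2/k)K^{-2/k}.
$$
For each $m$, some choice of projections has $\gamma\le E\gamma$. Letting $m\to\infty$, we conclude that
$$
N_{k,d}\le\frac1K\left\{\frac dk\,\Gamma(1+2/k)\right\}^{k/2}=\Gamma(2+2/k)^{k/2}L_{k,d}.
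$$
Finally, log-convexity gives $\Gamma(2+s)\le2^s$ for $0\le s\le1$, which proves the last inequality. $\square$

**Example 4** (Discarding three directions) Let $k=d-3$ and $d\ge6$. For two components, the best constant is $c_3=0.873\ldots$ in every dimension. For an unrestricted number, it is of order $d^{-1/2}$, because $L_{d-3,d}\sim\sqrt{e\pi/(2d)}$.

## 6 Concluding remarks

For elliptical unimodal densities with finite second moments, Theorem 2 settles how far the two-component inequality of Chia and Nakano extends to separate projections. Nothing is lost if each component keeps at most two directions, or discards at most two. In all other cases the bound drops to exactly $c_r$. By Example 3, no positive bound is possible for $d\ge2$ if ellipticity is weakened to symmetry and convexity of the level sets.

These constants give a population-level criterion for clusters lying in different subspaces. A split whose sum is below the value in Theorem 2 cannot come from an elliptical unimodal density. The threshold does not depend on the radial profile, and knowing the profile would not allow it to be raised.

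For an unrestricted number of components and $2\le k\le d-3$, we have determined the constant only to within a factor of two. In particular, we do not know whether Theorem 1 extends to $k=2$ when $d\ge5$. Theorem 2 proves this for two components, and Theorem 3 gives the lower bound $d/(2d-4)$ in general.
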